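\documentclass{amsart}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amsfonts}
\usepackage{mathtools}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{lemme}{Lemma}
\newtheorem{prop}{Proposition}

\DeclarePairedDelimiter\abs{\lvert}{\rvert}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cale}{{\mathcal{E}}}

\title[Periodic autocorrelation of random binary sequences]
{Periodic autocorrelation of random binary sequences: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
  Periodic autocorrelation measures how closely a sequence resembles its cyclic shifts.
  Rodier, Caullery and F\'erard showed that, for a uniformly random binary sequence of prime
  length \(m\), it is asymptotic to \(\sqrt{2m\log m}\), in expectation and in probability.
  We give a short, self-contained proof of their theorem.
  The proof applies to all lengths, and it bounds the mean distance to \(\sqrt{2m\log m}\)
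  by \(O(\sqrt m)\).
\end{abstract}

\maketitle

\section{Introduction}

This note concerns the largest correlation between a random sequence of signs and its own
cyclic shifts. We begin with the definitions.

Let \(m \ge 2\) be an integer, and let \(S_m = (s_i)_{i \in \Z/m\Z}\) consist of independent
random variables, each uniform on \(\{-1,1\}\). Put
\[
  C_u(S_m) = \sum_{i \in \Z/m\Z} s_i s_{i+u}
  \qquad\text{and}\qquad
  C(S_m) = \max_{1 \le u < m} \abs{C_u(S_m)}.
\]
The number \(C(S_m)\) is called the periodic autocorrelation of \(S_m\).
Writing \(\cale\) for expectation and \(\log\) for the natural logarithm, we shall establish
the following.

\begin{theo}\label{theo}
  There is an absolute constant \(K\) such that, for every integer \(m \ge 2\),
  \begin{equation}\label{eq:main}
    \cale\,\bigl\lvert C(S_m) - \sqrt{2m\log m}\,\bigr\rvert \le K\sqrt m.
  \end{equation}
  In particular, as \(m \to \infty\),
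  \begin{enumerate}
  \item[a)] \(\cale(C(S_m))/\sqrt{m\log m}\) tends to \(\sqrt2\);
  \item[b)] \(C(S_m)/\sqrt{m\log m}\) tends to \(\sqrt2\) in probability.
  \end{enumerate}
\end{theo}

For prime \(m\), parts a) and b) form the main theorem of Rodier, Caullery and F\'erard
\cite{RCF}, whose computations suggested that primality could be dropped.

The corresponding question for aperiodic autocorrelation goes back to Moon and Moser \cite{MM}.
After work of Mercer \cite{Mer} and of Alon, Litsyn and Shpunt \cite{ALS}, the constant
\(\sqrt2\) was obtained by Schmidt \cite{Sch}.
Kasugai \cite{Kas} has recently refined Schmidt's result to a Gumbel limit law, by means of a
high-dimensional Gaussian approximation theorem of Koike.

Schmidt's method was carried over to Boolean functions by Caullery and Rodier \cite{CR}, and to
periodic autocorrelation in \cite{RCF}.
It treats one shift by an independence lemma and Cram\'er's moderate deviation theorem.
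It treats two shifts by a moment of order proportional to \(\log m\), which calls for a delicate
count of even sequences.
Bonferroni's inequality then gives a large autocorrelation with a probability that is not too
small, and McDiarmid's inequality finishes the proof.

We need none of these steps.
We estimate the exponential moments of \(C_u\) and of \(C_u + C_v\) by removing the products
\(s_is_j\) one at a time; each removal is an explicit average over two signs.
The theorem then follows from Markov's inequality and a second moment bound.

The devices that we combine are classical.
The identity \(e^{zs} = \cosh z + s\sinh z\), for \(s = \pm1\), is the starting point of the
high-temperature expansion of the Ising model \cite{vdW}.
Exponential weights go back to Cram\'er \cite{Cra}.
Truncated second moments are standard in the study of random energy models (see Kistler
\cite{Kis}), and Belius and Wu \cite{BW} use them together with exponential moments to locate
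the maximum of a non-Gaussian field.
Estimates like our Lemma \ref{lem:graph} are known, with longer proofs, for much more general
sums of locally dependent variables: see F\'eray, M\'eliot and Nikeghbali
\cite[Section 9]{FMN} and Cai, Zhang and Zhang \cite[Lemma 3.1]{CZZ}.
No result from these works is assumed below.

Section \ref{sec:prelim} states the estimate for exponential moments and deduces the upper bound.
Section \ref{sec:proof} gives the lower bound and the theorem.
The estimate itself is proved in a brief Appendix.

\section{Preliminaries}\label{sec:prelim}

Finitely many values of \(m\) can be absorbed in \(K\), so we assume throughout that \(m\) is
large. All constants implied by \(O(\cdot)\) are absolute.

Since \(C_{m-u} = C_u\), we work with the set of shifts \(U = \{u \in \Z : 1 \le u < m/2\}\).
Its cardinality \(n\) satisfies \(m/3 \le n \le m/2\). For \(u \in U\) and real \(t\), put
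\[
  X_u = \frac{C_u(S_m)}{\sqrt m}, \qquad W_u(t) = e^{tX_u - t^2/2}.
\]
Our task is to compare
\[
  M = \max_{u \in U} \abs{X_u} \qquad\text{with}\qquad L = \sqrt{2\log m}.
\]
If the \(X_u\) were independent standard normal variables, both expectations in the next
proposition would be exactly \(1\).

\begin{prop}\label{prop:moments}
  For \(\abs{t} \le L\) and distinct \(u, v \in U\),
  \[
    \cale\bigl(W_u(t)\bigr) = 1 + O(m^{-1/4})
    \qquad\text{and}\qquad
    \cale\bigl(W_u(t)W_v(t)\bigr) = 1 + O(m^{-1/4}).
  \]
\end{prop}

The proof is in Section \ref{sec:appendix}. We use no other property of the \(X_u\).

\begin{prop}\label{prop:upper}
  For every \(h > 0\), we have \(P(M > L + h) = O(e^{-Lh})\).
\end{prop}

\begin{proof}
  If \(\abs{X_u} > L + h\), then \(W_u(L) + W_u(-L) > e^{L^2/2 + Lh} = me^{Lh}\).
  Markov's inequality and Proposition \ref{prop:moments} therefore give
  \[
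    P(M > L + h) \le \frac{e^{-Lh}}{m} \sum_{u \in U} \cale\bigl(W_u(L) + W_u(-L)\bigr)
    = O(e^{-Lh}). \qedhere
  \]
\end{proof}

\section{Proof of Theorem \ref{theo}}\label{sec:proof}

Most of the expectation of \(W_u(t)\) comes from values of \(X_u\) close to \(t\).
To bound \(M\) from below, we discard the other values and show that the average of the
remaining weights is seldom zero.

\begin{lemme}\label{lem:lower}
  For every \(h > 0\), we have \(P(M < L - 2h) = O(e^{-h^2/2})\).
\end{lemme}

\begin{proof}
  As \(M \ge 0\), we may suppose that \(h < L/2\).
  Put \(t = L - h\) and \(\eta = e^{-h^2/2}\).
  Then \(t\) and \(t \pm h\) lie in \([0, L]\).
  Also \(m^{-1/4} = e^{-L^2/8} \le \eta \le 1\), so the errors in Proposition
  \ref{prop:moments} are \(O(\eta)\). Define
  \[
    Y_u = W_u(t)\,\mathbf{1}_{\{\abs{X_u - t} \le h\}},
    \qquad
    Y = \frac1n \sum_{u \in U} Y_u.
  \]

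  We have \(W_u(t \pm h) = \eta\, e^{\pm h(X_u - t)}\, W_u(t)\).
  When \(\abs{X_u - t} > h\), one of the two factors \(e^{\pm h(X_u - t)}\) exceeds
  \(e^{h^2} = \eta^{-2}\). Thus, in all cases,
  \[
    0 \le W_u(t) - Y_u \le \eta\,\bigl(W_u(t+h) + W_u(t-h)\bigr).
  \]
  Taking expectations and using Proposition \ref{prop:moments}, we get
  \(\cale(Y) = 1 + O(\eta)\).

  Next, \(Y_u\) vanishes unless \(X_u \le L\), so
  \(Y_u \le e^{tL - t^2/2} = e^{(L^2 - h^2)/2} = m\eta\).
  Since also \(0 \le Y_u \le W_u(t)\) and \(m \le 3n\), Proposition \ref{prop:moments} yields
  \[
    \cale(Y^2)
    \le \frac{m\eta}{n^2} \sum_{u} \cale\bigl(W_u(t)\bigr)
      + \frac{1}{n^2} \sum_{u \ne v} \cale\bigl(W_u(t)W_v(t)\bigr)
    \le 1 + O(\eta).
  \]

  If \(M < L - 2h = t - h\), then \(Y = 0\). Hence
  \[
    P(M < L - 2h) \le \cale\bigl((Y-1)^2\bigr) = \cale(Y^2) - 2\cale(Y) + 1 = O(\eta). \qedhere
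  \]
\end{proof}

The two tail bounds now give the theorem.

\begin{proof}[Proof of Theorem \ref{theo}]
  By Proposition \ref{prop:upper} and Lemma \ref{lem:lower},
  \[
    \cale\abs{M - L}
    = \int_0^\infty P(M > L + h)\,dh + 2\int_0^\infty P(M < L - 2h)\,dh = O(1).
  \]
  For odd \(m\) we have \(C(S_m) = \sqrt m\,M\), and this is \eqref{eq:main}.
  For even \(m\) there is one more shift, and
  \(0 \le C(S_m) - \sqrt m\,M \le \abs{C_{m/2}(S_m)}\).
  Here \(C_{m/2}(S_m) = 2\sum_{0 \le i < m/2} s_is_{i+m/2}\) is twice a sum of \(m/2\)
  independent uniform signs.
  So \(\cale\abs{C_{m/2}(S_m)} \le \sqrt{2m}\) by the Cauchy--Schwarz inequality, and
  \eqref{eq:main} holds again.

  Dividing \eqref{eq:main} by \(\sqrt{m\log m}\) shows that \(C(S_m)/\sqrt{m\log m}\) converges
  to \(\sqrt2\) in mean. This implies a) and, by Markov's inequality, b).
\end{proof}

\section{Appendix: proof of Proposition \ref{prop:moments}}\label{sec:appendix}

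For a graph \(G\) on \(\Z/m\Z\), without loops or multiple edges, let \(Q_G\) be the sum of
\(s_is_j\) over the edges \(\{i,j\}\) of \(G\).

\begin{lemme}\label{lem:graph}
  If \(G\) has \(N\) edges and all its degrees are at most \(4\), then, for real \(z\) with
  \(\abs{z} \le 1/3\),
  \[
    \log \cale\bigl(e^{zQ_G}\bigr) = Nz^2/2 + O(N\abs{z}^3).
  \]
\end{lemme}

\begin{proof}
  Let \(H\) be obtained from \(G\) by deleting an edge \(\{i,j\}\).
  Then \(Q_H = as_i + bs_j + c\), where \(a\), \(b\), \(c\) depend only on the signs other than
  \(s_i\) and \(s_j\), and \(\abs{a}, \abs{b} \le 3\).
  Let \(\cale'\) denote the average over \(s_i\) and \(s_j\) alone.
  Since \(e^{zQ_G} = (\cosh z + s_is_j\sinh z)\,e^{zQ_H}\), we find
  \begin{align*}
    \cale'\bigl(e^{zQ_H}\bigr) &= e^{cz}\cosh(az)\cosh(bz), \\
    \cale'\bigl(e^{zQ_G}\bigr)
      &= e^{cz}\bigl(\cosh z\,\cosh(az)\cosh(bz) + \sinh z\,\sinh(az)\sinh(bz)\bigr) \\
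      &= \cosh z\,\bigl(1 + \tanh z\,\tanh(az)\tanh(bz)\bigr)\,\cale'\bigl(e^{zQ_H}\bigr).
  \end{align*}
  The product of the three hyperbolic tangents has absolute value at most
  \(9\abs{z}^3 \le 1/3\). Averaging over the remaining signs gives
  \[
    (1 - 9\abs{z}^3)\cosh z
    \le \frac{\cale(e^{zQ_G})}{\cale(e^{zQ_H})}
    \le (1 + 9\abs{z}^3)\cosh z.
  \]
  The logarithm of this ratio is therefore \(z^2/2 + O(\abs{z}^3)\).
  Deleting the \(N\) edges one after another proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:moments}]
  For distinct \(u, v \in U\), the four residues \(\pm u, \pm v\) modulo \(m\) are distinct and
  nonzero. The pairs \(\{i, i+u\}\) and \(\{i, i+v\}\), for \(i \in \Z/m\Z\), are thus \(2m\)
  distinct edges, and each vertex lies on four of them.
  So Lemma \ref{lem:graph} applies to \(C_u(S_m)\) with \(N = m\), and to
  \(C_u(S_m) + C_v(S_m)\) with \(N = 2m\).
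  Take \(z = t/\sqrt m\). As \(m\) is large, \(\abs{z} \le 1/3\); moreover
  \(m\abs{z}^3 \le L^3/\sqrt m = O(m^{-1/4})\). Hence
  \[
    \log\cale\bigl(e^{tX_u}\bigr) = t^2/2 + O(m^{-1/4}),
    \qquad
    \log\cale\bigl(e^{t(X_u + X_v)}\bigr) = t^2 + O(m^{-1/4}),
  \]
  and the proposition follows on exponentiating.
\end{proof}

\end{document}
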